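\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}

\title{Parity Defeats DeltaNet at Infinite Precision\\ but Does Not Require Negative Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear RNNs whose transition matrices have non-negative eigenvalues are known to fail on parity in finite precision. The proofs round each layer's state before the next layer sees it, so they do not tell us whether the failure belongs to the architecture or to the number format. We answer this question for deep non-diagonal models in exact real arithmetic. No stack of standard DeltaNet, Gated DeltaNet or Kimi Delta Attention layers solves parity, whatever its depth, width and weights. This holds for all o-minimal gates and readouts, with no assumption of margin, continuity or boundedness. We also show that repeating one letter is the only obstruction: these models recognize exactly the regular languages in which every single letter acts aperiodically. The eigenvalues alone do not explain the failure. With two projections per token, all eigenvalues stay in $[0,1]$, yet two layers solve parity and further layers recognize every regular language. Finally, for connected, well-conditioned families of transitions, we give necessary and sufficient conditions for solving parity, with and without S4D layers.
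\end{abstract}

\section{Introduction}

Parity has become a design test for linear recurrent neural networks (LRNNs), also called state space models (SSMs). \citet{sarrof} and \citet{grazzi} showed that a finite-precision LRNN fails the test if its transitions have only non-negative eigenvalues, and several architectures have since been modified to pass it. \citet{khavari} added that, for diagonal models, it does not help to put the negative eigenvalues in a separate time-invariant layer. They hypothesized that some layer must combine negative eigenvalues with input dependence, and they left the non-diagonal case open.

These theorems share one argument. On a repeated input the rounded state of the first layer becomes constant, so the second layer also receives a repeated input, and so on. Without rounding, the argument stops after one layer. The second layer then multiplies matrices that keep changing and do not commute, and a normalization can magnify any oscillation in the product, however small. The eigenvalues of the factors say little about such a product. Moreover, different rounding rules give different answers \citep{nowak,petty}. It is therefore natural to ask what the architectures themselves can compute.

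Our goal is to answer this question in exact real arithmetic. We allow the gates and the readout to be arbitrary \emph{tame} (o-minimal) functions, a class that includes the usual activations, normalizations and thresholds.

We make four contributions.
\begin{enumerate}
\item We prove that no stack of standard DeltaNet, Gated DeltaNet or Kimi Delta Attention (KDA) layers solves parity in exact arithmetic (Theorem~\ref{thm:main}). This is our main result. The proof uses a fixed-point theorem to reduce a non-diagonal layer to a cascade of scalar ones.
\item We show that the eigenvalue criterion itself is false without finite precision. A two-layer model with three state coordinates and all eigenvalues in $[0,1]$ solves parity (Theorem~\ref{thm:parity}).
\item We determine exactly which regular languages DeltaNet, Gated DeltaNet and KDA recognize (Theorem~\ref{thm:regular}). Adding one S4D layer gives all regular languages, so the hypothesis of \citet{khavari} fails in this setting (Corollary~\ref{cor:all}).
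\item For every path-connected, well-conditioned family of transitions containing the identity, we determine when it solves parity, with and without S4D layers (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
Model & Input-dependent eigenvalues & Parity & Regular languages\\
\midrule
DeltaNet, Gated DeltaNet, KDA & $[0,1]$ & no & the letter-aperiodic ones\\
DeltaProduct with two factors & $[0,1]$ & yes & all\\
S4D + DeltaNet & $[0,1]$ & yes & all\\
\bottomrule
\end{tabular}
\caption{Expressivity in exact arithmetic, with all gates in $[0,1]$.}
\end{table}

\section{Background}

An LRNN with $L$ layers reads a word $x_1x_2\dots$ over a finite alphabet. Let $h^0_t$ be the one-hot encoding of $x_t$. For $\ell=1,\dots,L$ the model computes
\begin{equation}\label{eq:lrnn}
h^\ell_t=A^\ell(u^\ell_t)\,h^\ell_{t-1}+B^\ell(u^\ell_t),\qquad
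u^\ell_t=(h^j_s : j<\ell,\ t-c\le s\le t),
\end{equation}
and it outputs $y_t=Y(u^{L+1}_t)\in\{0,1\}$. The window length $c\geq 0$ and the states at times $t\le0$ are arbitrary constants. A word of length $T$ is accepted if $y_T=1$. We call the values of $A^\ell$ the \emph{transitions} of layer $\ell$. All arithmetic is exact.

The maps $A^\ell$, $B^\ell$ and $Y$ absorb MLPs, normalization, skip connections and short convolutions. Separate heads, and separate columns of a matrix-valued state, can be treated as separate layers.

\paragraph{Tame maps} Some restriction on these maps is needed, since the readout $\cos(\pi n)$ turns a counter into a solution of parity. An expansion $\mathcal R$ of the real field is \emph{o-minimal} if every subset of $\R$ that it defines by a first-order formula is a finite union of points and intervals \citep{vdd}. Throughout, we assume that all maps of a model are definable, with real parameters, in one such structure, and we call them \emph{tame}. Every o-minimal expansion of the real field has an o-minimal expansion closed under antiderivatives of continuous functions of one variable \citep{speissegger}. We may therefore assume that $\exp$, $\arctan$ and $\operatorname{erf}$ are tame. Tame maps then include all finite compositions of arithmetic, roots, comparisons, ReLU, GELU, SiLU, sigmoid, softplus, softmax and layer normalization. Our constructions use only \emph{semialgebraic} maps, those definable in the real field itself, and have $c=0$.

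\paragraph{S4D and Mamba} An S4D layer \citep{s4d} has one fixed complex diagonal transition. As in \citet{khavari}, its phases are rational multiples of $2\pi$. A Mamba layer \citep{mamba} has input-dependent diagonal transitions with entries in $[0,1]$.

\paragraph{DeltaNet} A DeltaNet layer \citep{schlag,deltanet} computes
\[
h_t=(I-\beta_tk_tk_t^\top)h_{t-1}+\beta_tv_tk_t,\qquad \|k_t\|=1,\quad \beta_t\in[0,1],\quad v_t\in\R,
\]
where $\beta_t,k_t,v_t$ are functions of the layer input. Gated DeltaNet \citep{gdn} multiplies the transition by a scalar in $[0,1]$. KDA \citep{kimi} uses $(I-\beta_tk_tk_t^\top)\diag(\alpha_t)$ with $\alpha_t\in[0,1]^n$. DeltaProduct \citep{deltaproduct} takes several DeltaNet steps per token. In this paper these names always refer to the standard range $\beta_t\in[0,1]$.

\begin{definition}
A set of real square matrices is \emph{semidefinite} if each member has the form $PD$, with $P$ symmetric positive semidefinite (PSD) and $D$ diagonal and non-negative. It is \emph{well-conditioned} if its members are invertible and satisfy $\|A\|\,\|A^{-1}\|\le\kappa$ for one constant $\kappa$. It is \emph{well-conditioned positive} if, in addition, all eigenvalues of its members are positive reals. A layer has one of these properties if its set of transitions does.
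\end{definition}

Mamba, DeltaNet, Gated DeltaNet and KDA layers are all semidefinite.

\section{Related Work}

\paragraph{Parity in finite precision} \citet{sarrof} prove that non-negative diagonal SSMs fail on parity. \citet{grazzi} extend this to arbitrary transitions with non-negative eigenvalues, using the input $1^T$. \citet{khavari} treat stacks of S4D and Mamba layers. They also identify $(01)^T$ as a second failure mode, on the grounds that a product of two PSD matrices has non-negative eigenvalues. That observation is our starting point, since the same products solve parity in Theorem~\ref{thm:parity}. Later work characterizes the groups that diagonal stacks can track \citep{shakerinava} and relates SSMs to temporal logic \citep{alsmann}.

\paragraph{The role of arithmetic} \citet{nowak} show that a non-negative diagonal SSM solves parity over unsigned machine integers. \citet{petty} show that Gated DeltaNet recognizes all star-free languages, and also $(aa)^*$ when it can exploit rounding. Without rounding, they recognize $(abab)^*$ using general matrices with non-negative eigenvalues, and $(aa)^*$ using transitions that are products of such matrices. In Theorem~\ref{thm:parity} the transitions themselves have non-negative eigenvalues. They ask what Gated DeltaNet can track at higher precision, whether it can count modulo $p$, and whether its hybrids with attention cover all solvable monoids. We answer the exact-arithmetic versions of all three questions.

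The closest impossibility result that we know for real-valued, deep, non-diagonal models is due to \citet{li}. They rule out parity for stable gradient-update layers, under continuity or Lipschitz assumptions and with a fixed margin between answers. Their bounded stacks with convex losses and separated state codes recognize only star-free languages. We assume no margin, continuity or boundedness, and the resulting class is much larger.

\paragraph{Techniques} Simulating an automaton one block late, with the help of a clock, is an idea of \citet{peng}. It is also used by \citet{deltaproduct}, \citet{merrill} and \citet{ckda}, with clocks built from reflections. It is classical that products of positive definite matrices can rotate \citep{ballantine}. Our Lemma~\ref{lem:scalar} adapts a standard sign argument from the theory of Hardy fields \citep[see][]{boshernitzan}. Lemma~\ref{lem:schur} is analogous to the splitting of linear differential operators over complexified maximal Hardy fields \citep{adh}, and Lemma~\ref{lem:line} is in the spirit of fixed-point theorems for the real spectrum \citep{brumfiel}. We prove all three lemmas directly.

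\section{Theory}

We first state the impossibility theorem and show that its hypotheses cannot be weakened to a condition on eigenvalues alone. The counterexample contains a mechanism that DeltaNet can use whenever the input letter changes, which leads to an exact characterization. We then return to combinations with S4D.

\subsection{DeltaNet Cannot Solve Parity in Exact Arithmetic}

\begin{theorem}\label{thm:main}
Consider a tame LRNN in which each layer is semidefinite or well-conditioned positive. Fix words $u,v$ and a letter $a$, and let $f(n)$ be the output on $ua^nv$. Then the set $\{n: f(n)\neq f(n-1)\}$ has density zero.
\end{theorem}

In particular, no such model solves parity. For all $i$ outside a set of density zero, it gives the same answer on $1^{2i-1}$ and $1^{2i}$. Its accuracy on $1^1,\dots,1^T$ therefore tends to $1/2$.

The proof is in Appendix~\ref{app:main}. Its main idea is to replace the eigenvalue equation $A_tv=\lambda v$ by
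\begin{equation}\label{eq:twisted}
A_tv_{t-1}=\lambda_tv_t,
\end{equation}
where no tame test can distinguish $v_t$ from $v_{t-1}$, even with access to the lower layers. After we pass to a limit in time, the Lefschetz fixed-point theorem provides such vectors, and they put the layer in triangular form. Either hypothesis of the theorem forces each nonzero $\lambda_t$ to have an infinitesimal phase, which a further change of basis removes. What remains is a cascade of scalar recurrences with non-negative coefficients, and these cannot start an oscillation.

\begin{corollary}\label{cor:block}
Let $w$ be a word of length $p$. Suppose that, for each layer of a tame LRNN, the set of products of $p$ transitions is semidefinite or well-conditioned positive. Then the conclusion of Theorem~\ref{thm:main} holds with $w$ in place of $a$.
\end{corollary}

\begin{proof}
Record the states only at the end of each copy of $w$. By induction on $\ell$, the state of layer $\ell$ at a given position inside a late copy is a fixed tame function of a bounded window of recorded states of layers $1,\dots,\ell$. The recorded states therefore eventually obey equations of the form \eqref{eq:lrnn} with constant input. The new transitions are products of $p$ old ones, so Theorem~\ref{thm:main} applies.
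\end{proof}

\subsection{Parity Without Negative Eigenvalues}

The next construction has $\lambda_t<0$ in \eqref{eq:twisted}, although no $A_t$ has a negative eigenvalue. Let $J(x,y)=(-y,x)$ be the quarter turn of the plane. Put
\[
w_n=J^n(1,2^{-n}),
\]
and let $\Pi_n$ be the orthogonal projection onto the line through $w_n$. This is a DeltaNet transition with $\beta=1$. Since $J^2=-I$, it depends only on $2^{-n}$ and $n\bmod 2$. We have
\[
\langle w_n,w_{n-1}\rangle=\langle(-2^{-n},1),(1,2^{1-n})\rangle=2^{-n}>0,
\]
and hence
\begin{equation}\label{eq:turn}
\Pi_n\cdots\Pi_1w_0\ \text{ is a positive multiple of }\ w_n .
\end{equation}

\begin{theorem}\label{thm:parity}
A two-layer LRNN with state dimensions $1$ and $2$ solves parity, although every transition has norm at most $1$ and all its eigenvalues in $[0,1]$. The model is a DeltaProduct with two factors, and its readout is the sign of one coordinate.
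\end{theorem}

\begin{proof}
Both layers apply the identity on the letter $0$. Let $m$ be the number of ones read so far. The first layer starts at $1$ and multiplies by $1/4$ on each one, so it holds $g=4^{-m}$. The second starts at $w_0=(1,1)$. On each one it projects onto the line through $(-2g,1)$ and then onto the line through $(1,g)$. This transition is a rational function of $g$, and it equals $\Pi_{2m}\Pi_{2m-1}$. By \eqref{eq:turn}, the state is a positive multiple of $w_{2m}=(-1)^m(1,g)$, so its first coordinate has sign $(-1)^m$. The transition is singular, so its eigenvalues are $0$ and its trace, which is $g^2/((1+g^2)(1+4g^2))\in[0,1]$.
\end{proof}

This model needs a large range of magnitudes but few significant digits. Appendix~\ref{app:float} shows that it stays correct in floating point with a fixed mantissa length and $O(\log T)$ exponent bits.

\subsection{Which Regular Languages Does DeltaNet Recognize?}

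Call a language $\mathcal L$ \emph{letter-aperiodic} if there is an $N\ge1$ such that
\[
ua^Nv\in\mathcal L\iff ua^{N+1}v\in\mathcal L\qquad\text{for all words $u,v$ and all letters $a$.}
\]
Among regular languages, requiring this for all \emph{words} $a$ would give the star-free ones.

\begin{theorem}\label{thm:regular}
For a regular language $\mathcal L$, the following are equivalent.
\begin{enumerate}
\item[(i)] A tame LRNN whose layers are semidefinite or well-conditioned positive recognizes $\mathcal L$.
\item[(ii)] A stack of DeltaNet layers with semialgebraic maps recognizes $\mathcal L$.
\item[(iii)] $\mathcal L$ is letter-aperiodic.
\end{enumerate}
In particular, DeltaNet, Gated DeltaNet and KDA recognize the same regular languages.
\end{theorem}

We need some terms for the construction. Given a network, a function of the input prefix is \emph{available} if we can add finitely many DeltaNet layers, with semialgebraic maps, so that it becomes a semialgebraic function of the current letter and states. An \emph{event stream} is a set of time steps whose indicator is available. Its events may carry available \emph{labels} from a finite set. The next lemma is proved in Appendix~\ref{app:tools}.

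\begin{lemma}\label{lem:tools}
Let $n$ be the number of events of a stream up to and including the current time.
\begin{enumerate}
\item[(a)] The number $2^{-n}$ is available. For each fixed $m$, so is the list of the last $\min(n,m)$ labels.
\item[(b)] If $n\bmod2$ is available, then so is $n\bmod 2^r$ for each fixed $r$.
\item[(c)] If $n\bmod 2$ is available and the labels are maps $f_1,f_2,\dots$ from a finite set $Q$ to itself, then $f_n\circ\dots\circ f_1(q_0)$ is available for each $q_0\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Clearly (ii) implies (i). Assume (i). Membership of $ua^nv$ in $\mathcal L$ is eventually periodic in $n$. By Theorem~\ref{thm:main} it changes on a set of density zero, so it is eventually constant. Finitely many words $u$ reach all states of the minimal automaton, and finitely many words $v$ distinguish them. A single $N$ therefore works for all $u$, $v$ and $a$, which is (iii).

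Assume (iii), so that $a^N$ and $a^{N+1}$ act identically on the minimal automaton. Split the input into maximal runs of one letter, and call a run \emph{finished} once a different letter has been read. By Lemma~\ref{lem:tools}(a), applied to the stream of all time steps, the last $N+1$ letters are available.

For each letter $a$, consider the stream of times at which the indicator of $x_t=a$ changes, taking that indicator to be $0$ at time $0$. Its count $n_a$ is odd exactly when $x_t=a$, so $n_a\bmod2$ is available. By Lemma~\ref{lem:tools}(b), so is the parity of $\lfloor n_a/2\rfloor$, which is the number of finished runs of $a$. Summing over $a$ gives the parity of the total number of finished runs.

Now consider the stream of times $t\ge2$ with $x_t\ne x_{t-1}$. Its count is the number of finished runs. Label each event by the action on the automaton of the run $a^j$ that has just finished. This is the action of $a^{\min(j,N)}$, so the last $N+1$ letters determine it. By Lemma~\ref{lem:tools}(c), the automaton's state after the last finished run is available. The last $N$ letters determine the action of the unfinished run, and hence the current state. This proves (ii).
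\end{proof}

The class contains $\mathsf{NC}^1$-complete languages. An example is the set of words $g_1\#g_2\#\cdots g_n\#$ with $g_i\in S_5$ and $g_1\cdots g_n=1$ \citep{barrington}, which is letter-aperiodic with $N=2$. The class also contains $(0101)^*$. Thus the failure of DeltaNet on $1^T$ persists in exact arithmetic, while the failure on $(01)^T$ found by \citet{khavari} does not. The latter returns if we require $\beta_t\le1-\delta$ for a fixed $\delta>0$. Products of two transitions are then well-conditioned positive, and Corollary~\ref{cor:block} applies.

\begin{corollary}\label{cor:all}
Every regular language is recognized by a stack of DeltaNet layers together with any one of the following:
\begin{enumerate}
\item[(a)] one scalar S4D layer with eigenvalue $-1$;
\item[(b)] one two-factor DeltaProduct layer, with all eigenvalues in $[0,1]$;
\item[(c)] one causal softmax attention head, with unbounded logits and no positional encoding.
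\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:tools}(c), applied to the stream of all time steps, it suffices to make $t\bmod2$ available. In (a), the S4D state is $(-1)^t$. In (b), use Theorem~\ref{thm:parity} and treat every letter as a one.

In (c), one scalar layer holds $2^{-t}$. A second, with the update $h_t=h_{t-1}/2+2^{-t}$ and $h_0=0$, holds $t2^{-t}$. Their ratio is $t$. We now use a quadratic score, as in \citet{barcelo}. Position $t$ attends to $j\in\{1,\dots,t\}$ with logit $4tj-4j^2$ and value $(j,j^2)$. The weights are proportional to $e^{-(2j-t)^2}$, and the weighted mean of $(2j-t)^2$ is available. This mean is at least $1$ for odd $t$, and at most $8\sum_{i\ge1}i^2e^{-4i^2}<1$ for even $t$.
\end{proof}

\subsection{When Does an S4D Layer Help?}

S4D layers let DeltaNet solve parity, but they do not do the same for Mamba. For well-conditioned transitions we can say exactly when they help. An \emph{$\mathcal A$-layer} is a layer whose transitions all lie in a set $\mathcal A$.

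\begin{theorem}\label{thm:dichotomy}
Let $\mathcal A$ be a path-connected, well-conditioned set of matrices containing $I$.
\begin{enumerate}
\item[(a)] A tame stack of Mamba layers and $\mathcal A$-layers can solve parity if and only if some member of $\mathcal A$ has an eigenvalue outside $(0,\infty)$.
\item[(b)] A tame stack of S4D layers, Mamba layers and $\mathcal A$-layers can solve parity if and only if some finite product of members of $\mathcal A$ has an eigenvalue outside $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (a) follows from Theorem~\ref{thm:main}. For necessity in (b) we use the input of \citet{khavari}. Choose $p$ so that the $p$-th power of every S4D transition is non-negative, and let $w=10^{p-1}$. If all products of members of $\mathcal A$ have positive eigenvalues, then the products of $p$ members are well-conditioned positive. By Corollary~\ref{cor:block}, the output on $w^n$ cannot alternate.

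For sufficiency, take a product of $p$ members with an eigenvalue outside $(0,\infty)$, where $p=1$ in (a). Join each factor to $I$ by a path in $\mathcal A$ and follow this eigenvalue continuously. It is never zero, and its argument moves between $0$ and a nonzero value. Hence some product $M=M_p\cdots M_1$ of members has an eigenvalue $re^{\pm i\pi/m}$, with $r>0$ and $m$ a positive integer. Choose a left eigenvector $\xi$ for it and a real vector $h_0$ with $\xi h_0\neq0$. Then $(\xi M^nh_0/\xi h_0)^m=(-1)^nr^{mn}$, so the parity of $n$ is a semialgebraic function of $M^nh_0$.

In (a), apply $M$ on ones and $I$ on zeros. In (b), an S4D layer supplies $t\bmod p$ and so cuts the input into blocks of length $p$. The layers used in Lemma~\ref{lem:tools}(a) are scalar, and hence are Mamba layers. One of them stores the last $2p$ letters. During each block, the $\mathcal A$-layer applies $M_1,\dots,M_p$ if the previous block had an odd number of ones, and applies $I$ otherwise. At the end of a block, its state gives the parity of all earlier blocks, and another scalar layer stores that bit. Fewer than $2p$ letters are ever unaccounted for, and the readout adds their parity.
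\end{proof}

Part (a) recovers the criterion of \citet{grazzi} in exact arithmetic, with a bound on the condition number in place of finite precision. Part (b) gives the non-diagonal form of the hypothesis of \citet{khavari}. The input-dependent layers must still supply a negative or complex eigenvalue, but it need only appear in a \emph{product} of their transitions. For diagonal transitions the conditions in (a) and (b) coincide, which is why S4D does not help there.

\section{Conclusion, Limitations, and Future Directions}

We asked whether non-negative LRNNs fail on parity because of their architecture or because of rounding. For DeltaNet, Gated DeltaNet and KDA the architecture is responsible, and counting the repetitions of one letter modulo some integer is their only obstacle among regular languages. For non-negative eigenvalues in general, the failure depends on finite precision. Two questions remain: whether Theorem~\ref{thm:dichotomy} has an analogue for all ill-conditioned families, and whether it extends to irrational S4D phases.

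\paragraph{Limitations} Our results concern expressivity, and we report no experiments. Theorem~\ref{thm:main} uses compactness and gives no explicit length at which a model first fails. It does not apply to implementations that exploit rounding errors or, as Corollary~\ref{cor:all} shows, to hybrids with unrestricted global attention. Our constructions use general semialgebraic gates, including the endpoints $\beta_t\in\{0,1\}$, instead of a particular MLP parameterization. Some of their states shrink with the input length, so they would eventually underflow in a fixed number format.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three standard facts about tame sets \citep[Chapters 3, 6 and 9]{vdd}.
\begin{itemize}
\item \emph{Cell decomposition.} Every tame set is a finite disjoint union of path-connected tame sets. For a tame $S\subseteq\R^k\times\R$, there are a finite tame partition of $\R^k$ and tame functions $f_1,\dots,f_r$ such that membership of $(Z,g)$ in $S$ depends only on the part containing $Z$ and the signs of the numbers $g-f_i(Z)$.
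\item \emph{Choice.} Every tame family of nonempty sets has a tame choice function.
\item \emph{Triviality.} Given tame sets $X$ and $S_1,\dots,S_r\subseteq\R^k\times X$, there is a finite tame partition of $\R^k$ with the following property. For each part $C$, some homeomorphism $(Z,x)\mapsto(Z,\tau_Z(x))$ of $C\times X$ pulls every $S_i$ back to a product $C\times F_i$.
\end{itemize}

\subsection{Stationary Sequences and Limits}

We work in elementary extensions $\mathcal M$ of $\mathcal R$. These are ordered fields containing $\R$, to which all tame sets and maps extend, and which satisfy the same first-order sentences with real parameters. Complex numbers are pairs of elements. A number is \emph{infinitesimal} if its absolute value is smaller than every positive real. A number bounded by a real differs infinitesimally from a unique ordinary number, its \emph{standard part}.

Let $z=(z_t)_{t\in\Z}$ be a sequence of tuples in $\mathcal M$, indexed by the ordinary integers. A \emph{local statement} about $z$ at time $t$ asserts that a window $(z_{t-m},\dots,z_{t+m})$ lies in a given tame set. A \emph{local function} of $z$ is a sequence obtained by applying one tame map to these windows. The sets and maps here have only real parameters.

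We call $z$ \emph{stationary} if each local statement has the same truth value at all times. Adjoining a local function to a stationary sequence keeps it stationary. A stationary sequence need not be constant: an example is $z_t=2^{-t}\epsilon$ with $\epsilon$ a nonzero infinitesimal. However, we have the following property.
\begin{itemize}
\item[(S)] If a local function $f$ of a stationary sequence is bounded by a real, then $f_t-f_{t-1}$ is infinitesimal.
\end{itemize}
Indeed, corresponding real coordinates of $f_t$ and $f_{t-1}$ compare in the same way with every real number.

Given a nonprincipal ultrafilter $\mathcal U$ on $\N$, the \emph{limit} of $z$ is the sequence $z'$ in the ultrapower $\mathcal M^{\N}/\mathcal U$ whose term $z'_t$ is the class of $(z_{s+t})_{s\in\N}$. By \L o\'s's theorem, a local statement holds for $z'$ at time $t$ exactly when it holds for $z$ at time $s+t$ for $\mathcal U$-almost all $s$. In particular, a local statement that holds for $z$ at all large times holds for $z'$ at all times.

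\begin{lemma}\label{lem:density}
If a local statement holds for $z$ on a subset of $\N$ of positive upper density, then the same is true for some limit of $z$.
\end{lemma}

\begin{proof}
Let this subset $S$ have upper density greater than $\delta>0$, and put
\[
G_m=\{s\in\N: |S\cap(s,s+k]|\ge\delta k\text{ for }k=1,\dots,m\}.
\]
If $G_m$ were finite, we could tile a tail of $\N$ by intervals of length at most $m$, on each of which $S$ has density less than $\delta$. This is impossible. The sets $G_m$ are therefore infinite and decreasing, so some nonprincipal ultrafilter contains them all. In the corresponding limit, the statement holds at $\delta k$ or more of the times $1,\dots,k$, for every $k$.
\end{proof}

\begin{lemma}[Scalar recurrences]\label{lem:scalar}
Let $z$ be stationary, and let $a_t\ge0$ and $b_t$ be scalar local functions of $z$. Suppose that $g_t\in\mathcal M$ satisfies $g_t=a_tg_{t-1}+b_t$ for all $t$. Then every limit of $(z,g)$ is stationary.
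\end{lemma}

\begin{proof}
Let $f$ be any scalar local function of $z$, and put $d_t=g_t-f_t$. Then
\[
d_t=a_td_{t-1}+e_t,\qquad e_t=a_tf_{t-1}+b_t-f_t .
\]
By stationarity, the signs of $a_t$ and $e_t$ do not depend on $t$. If $e_t>0$, then $d_{t-1}\ge0$ implies $d_t>0$, so $d_t$ is always negative or eventually positive. The case $e_t<0$ is symmetric. If $e_t=0$, then $d_t$ keeps its sign when $a_t>0$ and vanishes when $a_t=0$. In every case the sign of $g_t-f_t$ is eventually constant.

Now take a local statement about $(z,g)$, and use the recurrence to express all values of $g$ in its window through the earliest one. Up to a shift in time, the statement becomes $(Z_t,g_t)\in S$, where $S$ is tame and $Z_t$ is a window of $z$. Apply cell decomposition to $S$. The part containing $Z_t$ does not depend on $t$, and the signs of $g_t-f_i(Z_t)$ are eventually constant. The statement thus has an eventually constant truth value, and so a constant truth value in every limit.
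\end{proof}

\subsection{A Triangular Form for Non-Diagonal Layers}

Let $X=\C\mathbb P^{n-1}$ be the space of complex lines in $\C^n$. We identify it with the compact semialgebraic set of rank-one Hermitian projections. Invertible complex matrices act on $X$.

\begin{lemma}\label{lem:fixed}
Let $S_1,\dots,S_r\subseteq\R^k\times X$ be tame. There is a finite tame partition of $\R^k$ such that, for all $Z,Z'$ in the same part and all $A\in GL_n(\C)$, some $x\in X$ satisfies
\[
(Z,x)\in S_i\iff(Z',Ax)\in S_i\qquad(i=1,\dots,r).
\]
\end{lemma}

\begin{proof}
Take the partition given by triviality, and refine it so that its parts are path-connected. A path from $Z'$ to $Z$ within a part shows that $\tau_Z\tau_{Z'}^{-1}$ is homotopic to the identity of $X$. The action of $A$ is also homotopic to the identity, because $GL_n(\C)$ is path-connected. The map $\tau_Z\tau_{Z'}^{-1}A$ therefore has Lefschetz number $\chi(X)=n\neq0$, and so it has a fixed point $x$. Then $\tau_Z^{-1}(x)=\tau_{Z'}^{-1}(Ax)$. Each side of the required equivalence says that this common point lies in $F_i$.
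\end{proof}

\begin{lemma}\label{lem:line}
Let $z$ be stationary, and let $A_t$ be a local function of $z$ whose values are invertible complex $n\times n$ matrices. In some elementary extension of $\mathcal M$ there are lines $x_t$ such that $x_t=A_tx_{t-1}$ for all $t$ and $(z,x)$ is stationary.
\end{lemma}

\begin{proof}
Through the recurrence, a choice of $x_0$ determines every $x_t$ as a tame function of $x_0$ and a window of $z$. We require, for each local statement about $(z,x)$ and each $t\in\Z$, that its truth values at times $t$ and $t+1$ agree. Each requirement is a first-order condition on $x_0$ with parameters in $\mathcal M$. By the compactness theorem, it suffices to satisfy any finitely many of them in $\mathcal M$.

Given finitely many requirements, put $Z_s=(z_{s-m},\dots,z_{s+m})$ with $m$ large enough. The $i$-th statement at its time $t_i$ can be written as $(Z_0,x_0)\in S_i$ for a tame set $S_i$. Shifting all indices by one, the same statement at time $t_i+1$ reads $(Z_1,A_1x_0)\in S_i$. Apply Lemma~\ref{lem:fixed} to these sets. For the resulting partition, the conclusion of that lemma is a first-order sentence, so it also holds in $\mathcal M$. By stationarity, $Z_0$ and $Z_1$ lie in the same part. This gives the required $x_0$.
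\end{proof}

\begin{lemma}[Triangular form]\label{lem:schur}
Let $z$ be stationary, and let $A_t$ be a local function of $z$ whose values are complex $n\times n$ matrices. In some elementary extension of $\mathcal M$ there are unitary matrices $U_t$ such that $(z,U)$ is stationary and $U_t^*A_tU_{t-1}$ is upper triangular, with any zero diagonal entries last.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being empty. By stationarity, $A_t$ is singular at all times or invertible at all times.

\textbf{Case 1: $A_t$ is singular.} By choice, there is a unitary local function $W_t$ of $z$ whose last column is orthogonal to the range of $A_t$. The last row of $W_t^*A_tW_{t-1}$ is zero. Apply the induction hypothesis to the leading block of size $n-1$ to obtain $U'_t$, and put $U_t=W_t\diag(U'_t,1)$.

\textbf{Case 2: $A_t$ is invertible.} Take $x_t$ from Lemma~\ref{lem:line}. By choice, there is a unitary local function $W_t$ of $(z,x)$ whose first column spans $x_t$. The first column of $W_t^*A_tW_{t-1}$ vanishes below the diagonal. Apply the induction hypothesis to $(z,x)$ and the trailing block to obtain $U'_t$, and put $U_t=W_t\diag(1,U'_t)$. The resulting triangular matrix is invertible, so it has no zero diagonal entry.
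\end{proof}

The next lemma is the only step that uses the hypotheses on the layers.

\begin{lemma}[Phases]\label{lem:phase}
In Lemma~\ref{lem:schur}, suppose that $A_t$ is given by the transition map of a semidefinite or well-conditioned positive layer. Let $\lambda^1_t,\dots,\lambda^n_t$ be the diagonal entries of $U_t^*A_tU_{t-1}$. Then every nonzero $\lambda^j_t$ has an infinitesimal argument.
\end{lemma}

\begin{proof}
Both hypotheses are first-order properties of the transition map, with $\kappa$ a fixed real, so they hold in elementary extensions. Let $\lambda^j_t\ne0$. Since the zeros come last, $\mu=\lambda^1_t\cdots\lambda^j_t$ is nonzero. It suffices to show that every such product has an infinitesimal argument.

Let $v_t$ be the exterior product of the first $j$ columns of $U_t$. This is a unit vector and a local function of $(z,U)$. Let $M=\bigwedge^jA_t$, written in the standard basis of $\bigwedge^j\C^n$. Triangularity gives
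\[
Mv_{t-1}=\mu v_t .
\]

\textbf{Case 1: Semidefinite layer.} Exterior powers preserve products, PSD matrices and non-negative diagonal matrices. Hence $M=PD$, with $P$ PSD and $D=\diag(d_i)$, $d_i\ge0$. Put $w=Dv_{t-1}$. Since $Pw=\mu v_t\ne0$ and $P$ is PSD,
\begin{equation}\label{eq:positive}
0<w^*Pw=\mu\sum_i d_i\,\overline{v_{t-1,i}}\,v_{t,i}.
\end{equation}
By stationarity, each coordinate $v_{t,i}$ vanishes at all times or at none. In the latter case, (S) applied to $v_{t,i}/|v_{t,i}|$ shows that $\overline{v_{t-1,i}}\,v_{t,i}$ has an infinitesimal argument. Every nonzero term of the sum in \eqref{eq:positive} thus has an infinitesimal argument. The same follows for the sum, and hence for $\mu$.

\textbf{Case 2: Well-conditioned positive layer.} The matrix $M$ has positive eigenvalues and condition number at most $\kappa^j$. Divide $M$ and $\mu$ by $\|M\|$, so that $\kappa^{-j}\le|\mu|\le1$. By (S), $v_{t-1}$ and $v_t$ have the same standard part $v^\circ$, which is a unit vector. Taking standard parts gives $M^\circ v^\circ=\mu^\circ v^\circ$ with $\mu^\circ\ne0$. The real matrices with all eigenvalues in $[0,\infty)$ form a closed semialgebraic set, so $M^\circ$ belongs to it. Thus $\mu^\circ>0$, and $\mu$ has an infinitesimal argument.
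\end{proof}

\subsection{Induction on the Layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the model on $uaaa\cdots$, and write $h_t=(h^1_t,\dots,h^L_t)$. For all large $t$, these states satisfy \eqref{eq:lrnn} with the input fixed to $a$. Reading the fixed suffix $v$ takes finitely many tame operations. Hence, for large $n$, the output $f(n)$ is the value at time $|u|+n$ of a local function $o$ of $h$ with values in $\{0,1\}$.

Call a sequence $h$ in an elementary extension of $\mathcal R$ a \emph{switching run} if it satisfies these equations at all $t\in\Z$, and $o_t\ne o_{t-1}$ on a subset of $\N$ of positive upper density. If the theorem fails, Lemma~\ref{lem:density} gives a limit of the real trajectory that is a switching run.

We show by induction on $\ell$ that there is then a switching run in which $(h^1,\dots,h^\ell)$ is stationary. The case $\ell=0$ has just been established. The case $\ell=L$ is a contradiction, because it makes $o$ constant.

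Suppose that $z=(h^1,\dots,h^{\ell-1})$ is stationary in a switching run. Layer $\ell$, of dimension $n$, obeys $h^\ell_t=A_th^\ell_{t-1}+B_t$, where $A_t$ and $B_t$ are local functions of $z$. Pass to the extension given by Lemma~\ref{lem:schur}, which changes no local statement about $h$. Let $\theta^j_t$ be the argument of $\lambda^j_t$, or $0$ if $\lambda^j_t=0$. For $j=1,\dots,n$, define $\varphi^j_t$ for all $t\in\Z$ by
\[
\varphi^j_0=0,\qquad \varphi^j_t=\varphi^j_{t-1}+\theta^j_t .
\]
By Lemma~\ref{lem:phase}, each $\varphi^j_t$ is a finite sum of infinitesimals, so $|\varphi^j_t|<1$. Since $\arctan$ is tame, so are the argument function and the map $\varphi\mapsto e^{i\varphi}$ on $(-1,1)$. Put
\[
V_t=U_t\diag\bigl(e^{i\varphi^1_t},\dots,e^{i\varphi^n_t}\bigr),\qquad g_t=V_t^*h^\ell_t .
\]
Then
\[
g_t=(V_t^*A_tV_{t-1})\,g_{t-1}+V_t^*B_t .
\]
The matrix $V_t^*A_tV_{t-1}$ is upper triangular, with diagonal entries $\lambda^j_te^{-i\theta^j_t}=|\lambda^j_t|\ge0$. Consider the $3n$ scalar sequences
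\[
\varphi^1,\ \dots,\ \varphi^n,\quad \operatorname{Re}g^n,\ \operatorname{Im}g^n,\quad \dots,\quad \operatorname{Re}g^1,\ \operatorname{Im}g^1,
\]
in this order, where $g^j$ is the $j$-th coordinate of $g$. Each obeys a recurrence of the kind in Lemma~\ref{lem:scalar}, whose coefficients are local functions of $(z,U)$ and the sequences listed before it.

Now take $3n$ successive limits of the whole sequence $(h,U,\varphi,g)$. Choose each by Lemma~\ref{lem:density}, so that $h$ remains a switching run. The recurrences, the bounds $|\varphi^j_t|<1$ and the identity $h^\ell_t=V_tg_t$ are local statements that hold at all times, so every limit preserves them. Every limit also preserves the stationarity of any group of coordinates. By Lemma~\ref{lem:scalar}, after $k$ limits, $(z,U)$ and the first $k$ listed sequences are jointly stationary. After $3n$ limits, $(z,U,\varphi,g)$ is stationary. Since $h^\ell$ is a local function of it, $(z,h^\ell)$ is stationary, which completes the induction.
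\end{proof}

\section{Proof of Lemma~\ref{lem:tools}}\label{app:tools}

Every layer below has $\beta_t=0$ at times that are not events of its stream. On arguments that never occur, we also set $\beta_t=0$.

\paragraph{Part (a)} A scalar DeltaNet layer with $k=1$ performs the update $h\leftarrow(1-\beta)h+\beta v$. With $h_0=1$, $\beta=1/2$ and $v=0$, it holds $2^{-n}$.

For the labels, number them $1,\dots,K$ and put $\eta=1/(3K)$. Take $h_0=0$ and $\beta=1-\eta$, and let $v$ be the current label. The state stays in $[0,K]$, so after each event it is within $\eta K=1/3$ of that event's label. Thus $h=0$ exactly when no event has occurred. Otherwise the last label $v$ is the element of $\{1,\dots,K\}$ nearest to $h$, and the state before that event was $(h-(1-\eta)v)/\eta$. Repeating this at most $m$ times recovers the last $\min(n,m)$ labels by a semialgebraic map.

\paragraph{Part (b)} The projection $\Pi_n$ is available, since it depends only on $2^{-n}$ and $n\bmod2$. Add a two-dimensional layer that starts at $w_0$ and applies $\Pi_n$, with $v=0$, at the $n$-th event. By \eqref{eq:turn}, its state is a positive multiple of
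\[
w_n=(-1)^{\lfloor n/2\rfloor}J^{\,n\bmod 2}(1,2^{-n}).
\]
Its inner product with the available vector $J^{\,n\bmod2}(1,2^{-n})$ has sign $(-1)^{\lfloor n/2\rfloor}$. The events at which $n$ becomes even form a stream with count $\lfloor n/2\rfloor$, and the parity of that count is now available. Iterating gives the last $r$ binary digits of $n$.

\paragraph{Part (c)} Let $Q'=\{q':q\in Q\}$ be a disjoint copy of $Q$. Use a layer with one coordinate for each element of $Q\cup Q'$, with $v=0$ and initial state $e_{q_0}$. For distinct coordinates $p$ and $q$, a \emph{move from $p$ to $q$} consists of two steps with $\beta=1$. The first has key $(e_p-e_q)/\sqrt2$ and the second has key $e_p$. A move sends both $e_p$ and $e_q$ to $e_q/2$, and fixes the other basis vectors.

Given a map $F:Q\to Q$, first move from $q$ to $F(q)'$ for every $q\in Q$, and then from $q'$ to $q$ for every $q\in Q$. These $4|Q|$ steps send each $e_q$, $q\in Q$, to a positive multiple of $e_{F(q)}$. Fix a power of two $m\ge4|Q|$, and pad the steps with identities to a program of length $m$.

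Write $q_n=f_n\circ\dots\circ f_1(q_0)$. Split the events into blocks of $m$, numbered from $1$. Let $F_j$ be the composite of the labels in block $j$, and let $F_0$ be the identity. During block $j$, the layer executes the program for $F_{j-1}$, one step per event. The required step is determined by $n\bmod m$ and the last $\min(n,2m)$ labels, which are available by (a) and (b).

After event $jm$, the state is a positive multiple of $e_{q_{(j-1)m}}$, from which $q_{(j-1)m}$ can be read. Use this element as the label in the stream of block ends, and store it by (a). When $jm\le n<(j+1)m$ with $j\ge1$, we obtain $q_n$ by applying the last $m+(n\bmod m)$ labels to the stored element. When $n<m$, we apply all the labels to $q_0$. Hence $q_n$ is available. \qed

\section{The Parity Construction in Floating Point}\label{app:float}

The first layer in Theorem~\ref{thm:parity} holds a power of two, so it is exact in binary floating point. Suppose that the second layer applies each $\Pi_n$ as an explicit $2\times2$ matrix. With a sufficiently long fixed mantissa and no underflow, each of the four terms of the matrix--vector product has relative error at most $1\%$. This includes the error in the matrix entry and the rounding of the sum. We claim that the computed state after $n$ projections is $\gamma J^n(1,\rho\,2^{-n})$, for some $\gamma>0$ and $\rho\ge3/4$. The readout is then always correct.

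The claim holds for $n=0$. For the induction step, put $\epsilon=2^{-n}$ and change coordinates by the signed permutation $J^{-n}$, which does not affect relative errors. The incoming state is $\gamma(2\rho\epsilon,-1)$, and its exact projection onto the line through $(1,\epsilon)$ is
\[
\frac{\gamma\epsilon}{1+\epsilon^2}\,\bigl(2\rho-1,\ \epsilon(2\rho-1)\bigr).
\]
Since $\rho\geq3/4$, the errors change each occurrence of $2\rho-1$ by at most $0.01(2\rho+1)\le0.05(2\rho-1)$. The new $\gamma$ is therefore positive, and the new $\rho$ lies between $0.95/1.05>3/4$ and $1.05/0.95$. Each step multiplies $\gamma$ by $\Theta(2^{-n})$. On inputs of length $T$, all nonzero magnitudes are thus at least $2^{-O(T^2)}$, so $O(\log T)$ exponent bits suffice.

\end{document}
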